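\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{{\rm E}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\bfa}{\bm{a}}
\newcommand{\bfb}{\bm{b}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}

\begin{document}

\title[The convergence theorem for max-characteristic functions]{A distribution function in disguise: a short proof of the convergence theorem for max-characteristic functions}
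\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Falk and Stupfler proved that nonnegative integrable random vectors in $\R^d$ converge to another such vector in the Wasserstein metric if and only if their max-characteristic functions (max-CFs) converge pointwise to its max-CF. This note gives a short proof. A difference of two rescaled values of the max-CF of $\bfZ$ is the distribution function of $(U,\bfZ/U)$, where $U$ is an independent uniform random variable on $(1,2)$. Multiplying the two entries of this pair yields weak convergence. Skorokhod's representation and Fatou's lemma then yield convergence in the Wasserstein metric.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Dependence in multivariate extreme-value theory can be described by $D$-norms, that is, by functions $\bfx\mapsto\EE\{\max_i(|x_i|Z_i)\}$, where the $Z_i$ are nonnegative random variables with mean one; see Falk \cite{falk19}. Many distributions generate the same $D$-norm. The ambiguity disappears once a constant is placed inside the maximum.

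Let $\bfZ=(Z_1,\dots,Z_d)$ have nonnegative and integrable components. Falk and Stupfler \cite{fs17} define its \textit{max-characteristic function} (max-CF) by
\[
\varphi_{\bfZ}(\bfx)=\EE\{\max(1,x_1Z_1,\dots,x_dZ_d)\},\qquad \bfx\ge\bfzero\in\R^d.
\]
Here and below, inequalities and reciprocals of vectors are read coordinate by coordinate. The max-CF determines the distribution of $\bfZ$ \cite[Lemma 1.1]{fs17}; in the language of lift max-zonoids this is an earlier result of Molchanov and Schmutz \cite[Theorem 3.1]{ms08}.

The main result of \cite{fs17}, Theorem 2.1 there, says that pointwise convergence of max-CFs to a max-CF is the same as convergence in the Wasserstein metric. The substantial implication starts from the max-CFs. Its proof in \cite{fs17} represents the max-CF as a tail integral and obtains convergence of the means by truncation. It then proves weak convergence by two arguments by contradiction, one inside the positive orthant and one on its boundary. Finally, it invokes the description of Wasserstein convergence by weak convergence and moments. The later version of the theorem for $F$-norms \cite[Theorem 3.1]{fs19} refers back to \cite{fs17} for this implication, and we know of no different proof.

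We prove the same theorem, under the same assumptions, from the following observation.

\begin{lemma}\label{lem:df}
Let $\bfZ$ be a nonnegative and integrable random vector in $\R^d$, and let $U$ be uniformly distributed on $(1,2)$ and independent of $\bfZ$. Then, for $1\le t\le 2$ and $\bfx>\bfzero$,
\begin{equation}\label{eq:df}
\Pr\left(U\le t,\ \frac{\bfZ}{U}\le\bfx\right)
=t\,\varphi_{\bfZ}\left(\frac1{t\bfx}\right)-\varphi_{\bfZ}\left(\frac1{\bfx}\right).
\end{equation}
\end{lemma}

\begin{proof}
With $M=\max_i(Z_i/x_i)$, the event on the left is $\{M\le U\le t\}$. Given $M$, its probability is the length of $[1,t]\cap[M,\infty)$, which is $\max(t,M)-\max(1,M)$. Now take expectations.
\end{proof}

Convergence of max-CFs thus gives convergence of distribution functions at once, for a vector $(U,\bfZ/U)$ from which $\bfZ$ is recovered by one multiplication.

\begin{rem}\upshape
The difference on the right of \eqref{eq:df} already occurs in the proof in \cite{fs17}, as an integral of the distribution function of $\bfZ$ along a ray. What we add is to read it, jointly in $(t,\bfx)$, as a distribution function in its own right. The construction has well-known relatives. Dividing by an independent uniform variable on $(0,1)$ is a standard way to produce generalized Pareto vectors; see Buishand, de Haan and Zhou \cite{bhz08}. Removing a random scale factor by means of one distinguished coordinate is how one passes from the tail process to the spectral process in the theory of regular variation; see Basrak and Segers \cite{bs09} and Segers \cite[Theorem 2]{segers20}.
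\end{rem}

Section \ref{sec:convergence} contains the proof of the convergence theorem. Section \ref{subsec:remarks} compares it with the original argument, and Section \ref{subsec:inversion} shows that Lemma \ref{lem:df} also gives the inversion formula for max-CFs.

\section{The convergence theorem for max-characteristic functions}\label{sec:convergence}

The Wasserstein distance between integrable random vectors $\bfX$ and $\bfY$ in $\R^d$ is
\[
d_W(\bfX,\bfY)=\inf\EE(\norm{\bfX'-\bfY'}_1),
\]
where the infimum runs over all couplings $(\bfX',\bfY')$ of their distributions. We need nothing about $d_W$ beyond this definition.

About convergence in distribution, written $\to_d$, we use the continuous mapping theorem and two other textbook facts; see Billingsley \cite[Section 2 and Theorem 6.7]{bill99}. Let $\bfX^{(n)}$, $\bfX$ be random vectors in $\R^k$ with distribution functions $F_n$, $F$.
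\begin{itemize}
\item[(A)] If $F_n\to F$ on a dense subset of $\R^k$, then $\bfX^{(n)}\to_d\bfX$. Indeed, for $\bfa<\bfy<\bfb$ with $\bfa,\bfb$ in that subset, $F(\bfa)\le\liminf F_n(\bfy)\le\limsup F_n(\bfy)\le F(\bfb)$, so $F_n(\bfy)\to F(\bfy)$ wherever $F$ is continuous.
\item[(B)] (Skorokhod) If $\bfX^{(n)}\to_d\bfX$, then these vectors have versions on a common probability space with $\bfX^{(n)}\to\bfX$ almost surely.
\end{itemize}

\begin{theorem}[Falk and Stupfler]\label{thm:main}
For nonnegative and integrable random vectors $\bfZ,\bfZ^{(1)},\bfZ^{(2)},\dots$ in $\R^d$ we have, as $n\to\infty$,
\[
\varphi_{\bfZ^{(n)}}\to\varphi_{\bfZ}\ \text{pointwise}
\quad\Longleftrightarrow\quad
d_W(\bfZ^{(n)},\bfZ)\to0.
\]
\end{theorem}

\begin{proof}
The map $\bfz\mapsto\max(1,x_1z_1,\dots,x_dz_d)$ is Lipschitz with constant $\norm{\bfx}_\infty$ with respect to $\norm{\cdot}_1$. Taking expectations under an arbitrary coupling gives
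\begin{equation}\label{eq:lip}
|\varphi_{\bfZ^{(n)}}(\bfx)-\varphi_{\bfZ}(\bfx)|\le\norm{\bfx}_\infty\,d_W(\bfZ^{(n)},\bfZ),
\end{equation}
which proves ``$\Leftarrow$''.

For ``$\Rightarrow$'', take $U$ uniform on $(1,2)$ and independent of all the vectors. By Lemma \ref{lem:df},
\[
\Pr(U\le t,\ \bfZ^{(n)}/U\le\bfx)\to\Pr(U\le t,\ \bfZ/U\le\bfx)
\]
for $\bfx>\bfzero$ and $t\in[1,2]$, hence for every $t\in\R$ because $1<U<2$. If some $x_i$ is negative, both sides are zero. These points $(t,\bfx)$ are dense in $\R^{d+1}$, so $(U,\bfZ^{(n)}/U)\to_d(U,\bfZ/U)$ by (A). Applying the continuous map $(u,\bfy)\mapsto u\bfy$ gives $\bfZ^{(n)}\to_d\bfZ$.

By (B) we may assume that $\Delta_n=\norm{\bfZ^{(n)}-\bfZ}_\infty\to0$ almost surely. Put $S_n=\max(1,\norm{\bfZ^{(n)}}_\infty)$ and $S=\max(1,\norm{\bfZ}_\infty)$. Then $0\le S_n+S-\Delta_n\to 2S$ almost surely, and the hypothesis at $\bfone=(1,\dots,1)$ reads $\EE(S_n)\to\EE(S)<\infty$. By Fatou's lemma,
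\[
2\EE(S)\le\liminf_{n\to\infty}\EE(S_n+S-\Delta_n)=2\EE(S)-\limsup_{n\to\infty}\EE(\Delta_n).
\]
Hence $d_W(\bfZ^{(n)},\bfZ)\le d\,\EE(\Delta_n)\to0$.
\end{proof}

The uniqueness result of \cite{fs17,ms08} was not used in the proof. It follows by applying the theorem to a constant sequence.

\begin{cor}
Two nonnegative and integrable random vectors in $\R^d$ with the same max-CF have the same distribution.
\end{cor}

The next example shows why the last step of the proof has to return to the hypothesis.

\begin{exam}\upshape
Let $d=1$ and $Z=0$, and let $Z^{(n)}$ equal $n$ with probability $1/n$ and $0$ otherwise. Then $\varphi_{Z^{(n)}}(x)\to1+x$, whereas $\varphi_Z(x)=1$. The excess $x$ cancels in the difference \eqref{eq:df}, in agreement with $Z^{(n)}\to_dZ$. It remains visible at $x=1$, in agreement with $d_W(Z^{(n)},Z)=1$.
\end{exam}

\subsection{Some remarks on the proof}\label{subsec:remarks}

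The bound \eqref{eq:lip} is the argument of \cite{fs17}, in the form given in the proof of \cite[Theorem 3.1]{fs19}. The use of Fatou's lemma is the classical proof of dominated convergence with varying dominating functions; see Pratt \cite{pratt60}.

The simplification lies in the implication ``$\Rightarrow$''. Because $U$ is kept as a coordinate, the distribution function of $\bfZ^{(n)}$ never has to be extracted from its integrals over shrinking intervals. The tail integrals, the truncation argument for the means and the two arguments by contradiction are no longer needed. Continuity points appear only in the general fact (A), and mass on the boundary of the orthant requires no separate argument.

The proof also does without the result, cited in \cite{fs17}, that convergence in $d_W$ is equivalent to weak convergence together with convergence of the first absolute moments; see Villani \cite[Definition 6.8 and Theorem 6.9]{villani09}. A reader who grants that result can drop (B) and replace the last paragraph of the proof by one line. With $\bfe_i$ the $i$th unit vector,
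\[
\EE(Z_i^{(n)})=\varphi_{\bfZ^{(n)}}(\bfe_i)-\EE\{(1-Z_i^{(n)})^+\}
\to\varphi_{\bfZ}(\bfe_i)-\EE\{(1-Z_i)^+\}=\EE(Z_i),
\]
since $z\mapsto(1-z)^+$ is bounded and continuous on $[0,\infty)$.

\subsection{The inversion formula revisited}\label{subsec:inversion}

Letting $t$ decrease to $1$ in Lemma \ref{lem:df} recovers the inversion formula of \cite[Section 2.2]{fs17}.

\begin{prop}
If $\bfZ$ is a nonnegative and integrable random vector in $\R^d$ and $\bfx>\bfzero$, then
\[
\Pr(\bfZ\le\bfx)=\lim_{t\downarrow1}\frac1{t-1}\left\{t\,\varphi_{\bfZ}\left(\frac1{t\bfx}\right)-\varphi_{\bfZ}\left(\frac1{\bfx}\right)\right\}.
\]
\end{prop}

\begin{proof}
For $1<t\le2$ the quotient equals $\Pr(\bfZ\le U\bfx\mid U\le t)$ by \eqref{eq:df}. It therefore lies between $\Pr(\bfZ\le\bfx)$ and $\Pr(\bfZ\le t\bfx)$, and the latter decreases to the former as $t\downarrow1$.
\end{proof}

\begin{thebibliography}{99}

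\bibitem{bs09} B. Basrak and J. Segers, Regularly varying multivariate time series, \textit{Stochastic Process. Appl.} \textbf{119} (2009), 1055--1080.

\bibitem{bill99} P. Billingsley, \textit{Convergence of Probability Measures}, 2nd ed., Wiley, New York, 1999.

\bibitem{bhz08} T. A. Buishand, L. de Haan and C. Zhou, On spatial extremes: with application to a rainfall problem, \textit{Ann. Appl. Stat.} \textbf{2} (2008), 624--642.

\bibitem{falk19} M. Falk, \textit{Multivariate Extreme Value Theory and D-Norms}, Springer, Cham, 2019.

\bibitem{fs17} M. Falk and G. Stupfler, An offspring of multivariate extreme value theory: the max-characteristic function, \textit{J. Multivariate Anal.} \textbf{154} (2017), 85--95; arXiv:1603.02575.

\bibitem{fs19} M. Falk and G. Stupfler, On a class of norms generated by nonnegative integrable distributions, \textit{Depend. Model.} \textbf{7} (2019), 259--278. Numbering as in arXiv:1808.08200.

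\bibitem{ms08} I. Molchanov and M. Schmutz, Geometric extension of put-call symmetry in the multiasset setting, preprint, 2008; arXiv:0806.4506.

\bibitem{pratt60} J. W. Pratt, On interchanging limits and integrals, \textit{Ann. Math. Statist.} \textbf{31} (1960), 74--77.

\bibitem{segers20} J. Segers, One- versus multi-component regular variation and extremes of Markov trees, \textit{Adv. in Appl. Probab.} \textbf{52} (2020), 855--878; arXiv:1902.02226.

\bibitem{villani09} C. Villani, \textit{Optimal Transport: Old and New}, Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
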